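# With Exact Line Search, the Hybrid Conjugate Gradient Method hNPRPDY Typically Converges Only Linearly near Generic Ill-Conditioned Minimizers in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hNPRPDY method of Choufa and Ziadi imposes the conjugacy condition and then truncates the resulting parameter to the interval between $\beta_k^{NPRP}$ and $\beta_k^{DY}$. In two variables and with exact line search, the untruncated method converges superlinearly. We show that the truncation typically destroys this property. Consider a strongly convex $C^4$ function of two variables whose third derivative at the minimizer is nonzero and whose Hessian there has condition number $\kappa\ge100$. With exact line search and no restarts, from a set of starting points of density one at the minimizer, hNPRPDY eventually takes only Dai–Yuan steps and converges only linearly. For $1<\kappa<3+2\sqrt2$ the density of such trapped starting points is exactly $1/2$. Under a generic condition on the third derivative, their lower density is at least $1/2$ in every dimension. In the plane we also obtain density one, for every $\kappa>1$, for the Hu–Storey method and the nonnegative Dai–Yuan hybrid.

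*2020 Mathematics Subject Classification:* 90C30, 65K05.

*Key words:* hybrid conjugate gradient method, conjugacy condition, rate of convergence, lower bound, separatrix map.

## 1 Introduction

Conjugate gradient methods solve the problem $\min\{f(x):x\in\mathbb R^n\}$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1}$$

where $g_k=\nabla f(x_k)$. The step length is usually subject to the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{2}$$

here with $0<\delta<\sigma<1/2$. Put $y_k=g_{k+1}-g_k$. The parameters of Hestenes–Stiefel [9], Dai–Yuan [5] and Zhang [14] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{NPRP}=\frac{\|g_{k+1}\|^2-\frac{\|g_{k+1}\|}{\|g_k\|}|g_{k+1}^Tg_k|}{\|g_k\|^2}.$$

The first is the solution of the conjugacy condition $d_{k+1}^Ty_k=0$.

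Hybrid methods truncate $\beta_k^{HS}$ to obtain global convergence, in the hope of keeping its speed. Under exact line search, the method of Touati-Ahmed and Storey [13] uses $\min\{\beta_k^{HS},\beta_k^{DY}\}$. The HuS method of Hu and Storey [10] and the hDYz method of Dai and Yuan [6] use the positive part of this number. The Gilbert–Nocedal method [8] and hDY [6] bound it below by a negative multiple of $\beta_k^{DY}$. Choufa and Ziadi [2] introduced hNPRPDY, in which the lower bound is $\beta_k^{NPRP}$. Their main theorem states that $\liminf\|g_k\|=0$ under (2), and gives no rate.

The classical lower bounds on rates concern badly initialized runs. Crowder and Wolfe [4] gave an example of linear convergence on a quadratic. Powell [11] proved that on a convex quadratic, with an arbitrary initial descent direction, the method either terminates or converges only linearly. In two variables HS terminates, whereas Powell [12] showed that the Fletcher–Reeves method can keep a bad angle forever. More recently, Das Gupta, Freund, Sun and Taylor [7] studied worst-case rates of the Polak–Ribière–Polyak and Fletcher–Reeves methods by computer-assisted analysis.

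The objective of this paper is a lower bound for hybrid methods that holds with the standard initialization and for typical starting points near the minimizer. It shows that the theorem of [2] cannot be improved to superlinear convergence, even in the favorable case where HS has R-order at least $(1+\sqrt5)/2$. The rest of Section 1 identifies a trap that is present in every dimension. Section 2 proves the density-one theorem. Section 3 treats other methods and small condition numbers.

### 1.1 Convex combination method under exact line search

**Assumption 1.** *The function $f\in C^4(\mathbb R^n)$ is strongly convex, with minimizer $0$. All line searches are exact, no restarts are imposed, and a run stops only if $g_k=0$.*

We write $A=\nabla^2f(0)$ and $T=\nabla^3f(0)$. Starting points lie in a small ball around $0$. Constants may depend on $f$, and $X\asymp Y$ means that $X/Y$ lies between two positive constants. An exact step has $f(x_{k+1})-f(x_k)=(\frac12+O(\|x_0\|))\alpha_kg_k^Td_k$, so it satisfies (2).

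Exactness gives $g_{k+1}^Td_k=0$ and $d_k^Ty_k=-g_k^Td_k=\|g_k\|^2$. Define

$$q_k=\frac{\|g_{k+1}\|}{\|g_k\|},\quad c_k=\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\|g_k\|},\quad b_k=\frac{\beta_k}{q_k^2},\quad h_k=\frac{g_{k+1}^Tg_k}{\alpha_k\|g_k\|^2}=\frac{c_kq_k}{\alpha_k}.$$

For DY, HS and NPRP, $b_k$ equals $1$, $1-c_k/q_k$ and $1-|c_k|$, respectively.

The hNPRPDY parameter is $(1-\theta_k)\beta_k^{NPRP}+\theta_k\beta_k^{DY}$, where $\theta_k$ solves the conjugacy condition and is then truncated to $[0,1]$. (The simplified formula (9) of [2] has a misprint: the factor $\|g_{k+1}\|^2$ in its $\varepsilon$ should be $\|g_k\|^2$. We follow the unsimplified formula and equation (10) there.) Thus

$$b_k=\begin{cases}1,&c_k\le0\quad\text{(DY step)},\\ 1-c_k,&c_k>0,\ q_k\le1\quad\text{(NPRP step)},\\ 1-c_k/q_k,&c_k>0,\ q_k>1\quad\text{(HS step)}.\end{cases}\tag{3}$$

We call a method *capped* if $\min\{\beta_k^{HS},\beta_k^{DY}\}\le\beta_k\le\beta_k^{DY}$ and

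$$|\beta_k|\le\|g_{k+1}\|\|y_k\|/\|g_k\|^2.\tag{4}$$

HS satisfies (4), and so does NPRP because $\|y_k\|\ge\|g_{k+1}\|\sqrt{1-c_k^2}$. Hence all six hybrids named above are capped.

### 1.2 Trapping property

A run, or its starting point, is *trapped* if $g_k\ne0$ for all $k$ and $h_k$ has a negative limit.

**Theorem 1.** *Let Assumption 1 hold and consider a capped method.*

*(a) In a trapped run, $\beta_k=\beta_k^{DY}\neq\beta_k^{HS}$ for all large $k$, and there is $\gamma=\gamma(x_0)>0$ with $\|g_{k+1}\|\ge\gamma\|g_k\|$ for all $k$.*

*(b) Suppose that $A$ has two eigenvectors with different eigenvalues on whose span $T$ does not vanish. Then the trapped starting points have lower Lebesgue density at least $1/2$ at $0$.*

We need three lemmas. Let $H_k$ be the mean of $\nabla^2f$ over $[x_k,x_{k+1}]$, so that $y_k=\alpha_kH_kd_k$.

**Lemma 1.** *If (4) holds, then $\|d_k\|\asymp\|g_k\|\asymp\|x_k\|$, $\alpha_k\asymp1$ and $\sum_{j\ge k}\|g_j\|=O(\|g_k\|)$. Moreover,*

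$$h_{k+1}=b_k\Big(h_k-\frac{(1-b_k)q_k^2}{\alpha_k}+e_k\Big),\qquad e_k=\frac{d_{k+1}^T(H_{k+1}-H_k)d_k}{\|g_k\|^2},\tag{5}$$

*and*

$$e_k=O(\|g_{k+1}\|),\qquad e_k=\frac{T[x_{k+2}-x_k,d_k,d_{k+1}]}{2\|g_k\|^2}+O(\|g_k\|^2).\tag{6}$$

*Proof.* We have $\|g_k\|^2=\alpha_kd_k^TH_kd_k\asymp\|y_k\|\|d_k\|$. By (4), $|\beta_k|\|d_k\|=O(\|g_{k+1}\|)$. Hence $\|d_k\|\asymp\|g_k\|$ and $\alpha_k\asymp1$. Each step therefore reduces $f(x_k)-f(0)\asymp\|g_k\|^2\asymp\|x_k\|^2$ by a fixed factor, which bounds the sum.

Next, $g_{k+1}=\beta_kd_k-d_{k+1}$ gives

$$g_{k+2}^Tg_{k+1}=\beta_ky_{k+1}^Td_k=\beta_k\alpha_{k+1}d_{k+1}^TH_{k+1}d_k,$$

while

$$\alpha_kd_{k+1}^TH_kd_k=d_{k+1}^Ty_k=g_{k+1}^Tg_k-(1-b_k)\|g_{k+1}\|^2.$$

These identities give (5). Finally, $H_{k+1}-H_k=\frac12T[x_{k+2}-x_k]+O(\|g_k\|^2)$ gives (6). □

**Lemma 2.** *There is $C_0$ such that a run of a capped method is trapped if $h_k<-C_0\|g_{k+1}\|$ for some $k$.*

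*Proof.* Choose $C_0$ with $\sum_{j\ge k}|e_j|\le C_0\|g_{k+1}\|$. If $h_j<0$, then $g_{j+1}\ne0$ and $b_j=1$, so $h_{j+1}=h_j+e_j$. By induction, $h_j\le h_k+C_0\|g_{k+1}\|<0$ for all $j\geq k$, and $h_j$ converges. □

Let $\hat x_k,\hat g_k,\hat d_k,\hat\alpha_k$ be generated by the linear conjugate gradient method for $\frac12x^TAx$ from $\hat x_0=u$. Put

$$E_k(u)=\frac{T[\hat x_{k+2}-\hat x_k,\hat d_k,\hat d_{k+1}]}{2\|\hat g_k\|^2}.$$

This is a rational function with $E_k(\lambda u)=\lambda E_k(u)$ for real $\lambda\ne0$.

**Lemma 3.** *Let $n=2$, $A=\operatorname{diag}(1,\kappa)$, $\kappa>1$ and $T\ne0$. Off the coordinate axes, $E_0$ vanishes on at most three lines.*

*Proof.* Put $z=Au$. Then $\hat x_2=0$, $\hat d_0=-z$, and $\hat d_1$ is a nonzero multiple of $(-\kappa z_2,z_1)$. So $E_0(u)$ is a nonzero multiple of

$$T_{112}z_1^3+\big((1+\kappa^{-1})T_{122}-\kappa T_{111}\big)z_1^2z_2+\big(\kappa^{-1}T_{222}-(\kappa+1)T_{112}\big)z_1z_2^2-T_{122}z_2^3.$$

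This form vanishes identically only if $T=0$. □

*Proof of Theorem 1.* (a) For large $k$ we have $c_k<0$, and $q_k\ge\alpha_k|h_k|$ is bounded away from zero.

(b) Let $A$ have $p$ distinct eigenvalues. For almost every $u$, $\hat g_k\ne0$ for $k<p$ and $\hat g_p=0$. Fix such a $u$ and let $x_0=ru$, $r\downarrow0$. Consecutive $\hat g_k$ are orthogonal, so induction gives $x_k=r\hat x_k+O(r^2)$ for $k\le p$, $d_k=r\hat d_k+O(r^2)$ for $k<p$, and $c_k=O(r)$, $b_k=1+O(r)$ for $k\le p-2$. Since $h_0=0$ and $b_k\le1$, (5) and (6) yield

$$h_{p-1}\le rS(u)+O(r^2),\qquad S=E_0+\dots+E_{p-2}.$$

Also $\|g_p\|=O(r^2)$. By Lemma 2, $ru$ is trapped for all small $r$ if $S(u)<0$.

Let $u$ tend to a generic point $u_0$ of the plane in the hypothesis. Then $\hat g_2\to0$. Lemma 1 for the quadratic gives $E_k(u)=O(\|\hat g_2\|)$ for $k\ge1$. Hence $S(u)\to E_0(u_0)$, which is nonzero by Lemma 3. So $S$ is a nonzero odd rational function, and it is negative on half of the unit sphere. Fatou's lemma in polar coordinates completes the proof. □

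## 2 Linear convergence in two variables

Throughout this section the method is hNPRPDY.

**Assumption 2.** *The dimension is $n=2$, $T\ne0$, and $A$ has condition number $\kappa>1$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\kappa\ge100$. Then the trapped starting points of hNPRPDY have density one at $0$. From each of them, the conjugacy condition fails for all large $k$ and the convergence is only linear.*

The proof follows a run with $h_k>0$. Such a run takes long sequences of NPRP steps, but almost always reaches an HS step. That step erases $h_k$ and replaces it by a third-order term of either sign. We show that each repetition of this process traps a fixed proportion of the surviving runs.

### 2.1 Double steps

After rotating coordinates and scaling $f$, let $A=\operatorname{diag}(1,\kappa)$. Let $v_k=d_k/\|d_k\|$, and let $v^\perp$ be $v$ rotated by $+\pi/2$. Define $t_k$, $R_k$ and $\mu_k$ by

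$$-g_k=\|g_k\|\frac{v_k+t_kv_k^\perp}{\sqrt{1+t_k^2}},\qquad H_kv_k=R_k(v_k+\mu_kv_k^\perp).$$

Then $\|d_k\|=\|g_k\|\sqrt{1+t_k^2}$ and $1/\alpha_k=R_k(1+t_k^2)$. Substitution in (1) gives

$$-g_{k+1}=\|g_k\|\frac{t_k-\mu_k}{\sqrt{1+t_k^2}}\,v_k^\perp,\qquad t_{k+1}=b_k(t_k-\mu_k),\qquad |c_k|=\frac{|t_k|}{\sqrt{1+t_k^2}},\qquad h_k=\frac{R_kt_kt_{k+1}}{b_k}.\tag{7}$$

If $t_{k+1}>0$, then $v_{k+1}$ is a positive multiple of $v_k^\perp+t_{k+1}v_k$.

By Lemma 1, $t_k$ is bounded, so $b_k\ge1-|c_k|$ is bounded away from zero. Thus $q_k\asymp|t_{k+1}|$, and

$$\|g_{k+1}\|\asymp|h_k|\|g_{k-1}\|,\qquad e_k=O(|h_k|\|g_{k-1}\|)\qquad(k\ge1).\tag{8}$$

By Lemma 2, *a run started near $0$ is trapped as soon as some $h_k$ is negative.* For $h_k>0$, (3) and (5) give

$$h_{k+1}=b_k\big(\max\{1-q_k,0\}\,h_k+e_k\big).\tag{9}$$

Put $\ell=\log\kappa$, $M=\sinh(\ell/2)$ and $\tau(\varphi)=M/\cosh\varphi$. A vector $z$ with $z_1z_2<0$ has *phase* $\varphi(z)=\log(\sqrt\kappa\,|z_2/z_1|)$. Then

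$$\varphi(Az)=\varphi(z)+\ell,\qquad -\frac{(z^\perp)^TAz}{z^TAz}=\tau(\varphi(z))\asymp\frac{|z_1z_2|}{\|z\|^2},\qquad E_0(A^{-1}z)=z_1P(\varphi(z)).\tag{10}$$

The last identity defines an analytic function $P$, which has finitely many zeros by Lemma 3. We also use the following functions of $\varphi$, the first where $\tau<1$:

$$\Psi_1=-\log(1-\tau),\qquad\Psi_2=-\log\Big(1-\frac{\tau}{\sqrt{1+\tau^2}}\Big),\qquad\Psi=\Psi_1+\Psi_2.$$

The components of $g_k$ are written $g_{k,1},g_{k,2}$.

**Lemma 4.** *Let $g_{k,1}g_{k,2}<0$, $t_k\ge0$, $\varphi=\varphi(g_k)$ and $\tau=\tau(\varphi)$. Let $\varepsilon=(t_k+\|g_k\|)/\tau$ be sufficiently small. Then $t_{k+1}=\tau(1+O(\varepsilon))$, and the following hold, where the constants in (i) and (ii) depend on a fixed $\eta>0$.*

*(i) If $t_k>0$ and $\tau\le1-\eta$, then $h_{k+1}=e^{-\Psi_1(\varphi)}h_k\,(1+O(\varepsilon+\|g_{k-1}\|))$.*

*(ii) If $t_k=0$ or $\tau\ge1+\eta$, then $h_{k+1}=g_{k,1}P(\varphi)+O(\varepsilon\|g_k\|)$.*

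*(iii) If $h_{k+1}>0$, then $t_{k+2}\asymp h_{k+1}/\tau$ and $h_{k+2}=e^{-\Psi_2(\varphi)}h_{k+1}(1+O(\varepsilon))$. Moreover, $g_{k+2}$ equals $-\kappa^{-1}h_{k+1}Ag_k$ up to a factor $1+O(\varepsilon)$ in each component.*

*Proof.* We compare the run with the linear method started at $A^{-1}g_k$, to which (7) also applies. The vector $v_k$ is within $O(t_k)$ of $-g_k/\|g_k\|$, $H_k=A+O(\|g_k\|)$, and $b_k=1+O(t_k)$. By (7) and (10), each of $-\mu_k$, $q_k$, $t_{k+1}$ equals $\tau+O(\varepsilon\tau)$. Hence the directions of $g_{k+1}$ and $d_{k+1}$ are within $O(\varepsilon\tau)$ of those of $\hat g_1$ and $\hat d_1$, and $\alpha_{k+1}=\hat\alpha_1+O(\varepsilon)$. Furthermore $|h_{k+1}|\le h_k+|e_k|=O(\varepsilon\tau^2)$, so $t_{k+2}$ and $q_{k+1}$ are $O(\varepsilon\tau)$.

Now (i) follows from (8) and (9). In case (ii), $h_{k+1}=b_ke_k$, and (6) gives $e_k=E_0(A^{-1}g_k)+O(\varepsilon\|g_k\|)$. The first two claims of (iii) are (7)–(9) at the index $k+1$.

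For the last claim, $g_{k+2}\perp d_{k+1}$ and $Ag_k\perp\hat d_1$. Hence $g_{k+2}=-\lambda\,(Ag_k+O(\varepsilon\tau\|g_k\|))$ for some scalar $\lambda$. The component of $Ag_k$ along $\hat g_1/\|\hat g_1\|$ is $-\tau\|g_k\|/\hat\alpha_0$. Therefore

$$\alpha_{k+1}h_{k+1}\|g_{k+1}\|^2=g_{k+2}^Tg_{k+1}=\lambda\hat\alpha_0^{-1}\|g_{k+1}\|^2(1+O(\varepsilon)).$$

The residual polynomial $(1-X)(1-X/\kappa)$ of the linear method has leading coefficient $\hat\alpha_0\hat\alpha_1=1/\kappa$. So $\lambda=\kappa^{-1}h_{k+1}(1+O(\varepsilon))$. By (10), both components of $Ag_k$ have modulus at least a constant times $\tau\|g_k\|$, which proves the claim. □

Thus a double step adds $\ell$ to the phase and reverses the sign of $g_{k,1}$.

### 2.2 The passage map

Until the end of Section 2, let $\kappa\ge100$. Define $a\in(0,\ell/2)$ by $\cosh a=M$, so that $\tau(\varphi)>1$ exactly when $|\varphi|<a$. Put $W=(a,\ell-a)$, $\mathcal W=W+\ell\mathbb Z$, $\omega=2\log(2M)$ and

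$$F_\pm(\varphi)=\sum_{j\ge1}\Psi(\varphi\pm j\ell),\qquad F=F_-+\Psi+F_+,\qquad G=\Psi_2+F_+-\log|P|.$$

The function $F$ is analytic and $\ell$-periodic on $\mathcal W$, and tends to $+\infty$ at its boundary. We now reduce the iteration to a separatrix map, a device borrowed from Hamiltonian dynamics; see Chirikov [1].

We consider families of runs depending on a parameter $N\to\infty$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$, uniformly over the family. We write $X\doteq Y$ if $X-Y$ is negligible, and $X\sim Y$ if $X/Y\doteq1$. A sum of $O(N)$ uniformly negligible terms is negligible.

Let $\varphi>-a$ and $\varsigma=\pm1$. A run is *in the state* $(\varphi,\varsigma,\rho,\Lambda)$ at the index $k$ if $g_{k,1}g_{k,2}<0$, $t_k\ge0$, $h_{k+1}>0$ and

$$t_k\doteq0,\qquad\varphi(g_k)\doteq\varphi,\qquad g_{k,1}\sim\varsigma e^{-\rho},\qquad-\log h_{k+2}+F_+(\varphi)\doteq\Lambda.$$

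**Lemma 5.** *Let a run be in the state $(\varphi,\varsigma,\rho,\Lambda)$ at $k$, where $\Lambda=N+O(1)$, $\rho\ge N-O(1)$, and $\varphi$ stays in a compact subset of $(-a,\infty)$. Define an integer $J$ and $\varphi',\varsigma',\rho'$ by*

$$\varphi'=\varphi-\Lambda-\omega+J\ell\in[-a,\ell-a),\qquad\varsigma'=(-1)^J\varsigma,\qquad\rho'=\rho+J(\Lambda+\ell)+U(\varphi)+V(\varphi'),\tag{11}$$

*where $U,V$ are the smooth functions given below. Suppose that $\varphi'$ stays in a compact subset of $W\cup\{\phi:|\phi|<a,\ P(\phi)\ne0\}$. Then, for large $N$:*

*(a) if $\varphi'\in W$, the run reaches the state $(\varphi',\varsigma',\rho',\Lambda+F(\varphi'))$;*

*(b) if $|\varphi'|<a$ and $\varsigma'P(\varphi')>0$, it reaches the state $(\varphi',\varsigma',\rho',\rho'+G(\varphi'))$;*

*(c) if $|\varphi'|<a$ and $\varsigma'P(\varphi')<0$, it is trapped.*

*Proof.* All gradients from the index $k$ on are $O(e^{-N})$. Put $j_0=\lfloor N/(4\ell)\rfloor$ and $i_0=J-2j_0=N/(2\ell)+O(1)$. Let $k_1=k+2j_0$, $k_2=k_1+2i_0+1$ and $k'=k_2+2j_0$.

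*From $k$ to $k_1$.* Apply Lemma 4(iii) at $k$, and then (i) and (iii) at $k+2j$ for $1\le j<j_0$. By induction on $j\geq1$, the phase at $k+2j$ is $\doteq\varphi+j\ell>\ell-a$, with $h_{k+2j}\asymp e^{-N}$ and $t_{k+2j}\asymp e^{-N}/\tau$. Since $1/\tau=O(e^{N/4})$, these applications have $\varepsilon=O(e^{-N/2})$. We obtain

$$-\log h_{k+2j+1}\doteq\Lambda-(\Psi_2+F_+)(\varphi+j\ell)\qquad(0\le j<j_0).\tag{12}$$

At the end, $h_{k_1}\sim e^{-\Lambda}$, $t_{k_1}\asymp e^{-3N/4}$ and

$$t_{k_1+1}\sim\tau_1:=2Me^{-\varphi-j_0\ell}\asymp e^{-N/4}.$$

*From $k_1$ to $k_2$.* We claim that $h_j\sim e^{-\Lambda}$ for $k_1\le j\le k_2$, and

$$t_{k_1+2i+1}\sim\tau_1\kappa^{-i},\qquad t_{k_1+2i+2}\sim e^{-\Lambda}\kappa^i/\tau_1\qquad(0\le i\le i_0).\tag{13}$$

All these values are positive and $O(e^{-N/4})$. Suppose the claim holds up to the index $j$. The direction $v_{k_1}$ is within $O(e^{-N/4})$ of the second axis, and each step so far has turned it by $\pi/2+O(e^{-N/4})$. Hence $\mu_j\doteq0$, and $R_j\doteq\kappa$ or $R_j\doteq1$ according as $j-k_1$ is even or odd. Thus $c_j$ and $q_j$ are negligible. By (7)–(9), $h_{j+1}\sim h_j$ and $t_{j+1}\sim h_j/(R_jt_j)$. The new relative errors are $O(Ne^{-N/4})$ per step, so the induction closes.

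In this range $q_j\sim t_{j+1}$, and each step turns the gradient by almost $+\pi/2$. Therefore $g_{k_2}$ is nearly parallel to the first axis, and (13) gives

$$g_{k_2,1}\sim\frac{2M}{\sqrt\kappa}\Big(-\frac{e^{-\Lambda}}{\kappa}\Big)^{i_0}g_{k_1,1}.\tag{14}$$

Since $t_{k_2}\asymp e^{-3N/4}$ and $t_{k_2+1}\asymp e^{-N/4}$, (7) gives $-\mu_{k_2}\sim t_{k_2+1}$. It follows, as in (10), that $g_{k_2,1}g_{k_2,2}<0$ and $2Me^{\varphi(g_{k_2})}\sim t_{k_2+1}$. By (13), $\varphi(g_{k_2})\doteq\varphi'-j_0\ell$.

*From $k_2$ to $k'$.* Apply Lemma 4(i) and (iii) $j_0$ times, again with $\varepsilon=O(e^{-N/2})$. The phases are $\doteq\varphi'-j\ell<-a$, and

$$-\log h_{k'-2j+1}\doteq\Lambda+(\Psi_1+F_-)(\varphi'-j\ell)\qquad(1\le j\le j_0).\tag{15}$$

We arrive with $t_{k'}\asymp e^{-N}$, $\varphi(g_{k'})\doteq\varphi'$ and $-\log h_{k'}\doteq\Lambda+F_-(\varphi')$. By (12), (14), (15) and Lemma 4(iii), $g_{k',1}\sim\varsigma'e^{-\rho'}$, where

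$$U(\varphi)=\log\frac{\sqrt\kappa}{2M}-\sum_{j\ge0}(\Psi_2+F_+)(\varphi+j\ell),\qquad V(\varphi')=\sum_{j\ge1}(\Psi_1+F_-)(\varphi'-j\ell).$$

These series and their derivatives converge geometrically, so their tails beyond $j_0$ are negligible.

Finally apply Lemma 4 at $k'$. If $\varphi'\in W$, parts (i) and (iii) give (a). Otherwise part (ii) gives $h_{k'+1}\sim\varsigma'P(\varphi')e^{-\rho'}$, which yields (b) or (c). □

### 2.3 Escape from the NPRP regime

Suppose that case (a) occurs repeatedly. If the terms $J\ell$ are omitted from (11), the successive phases obey

$$\Phi_0=\varphi,\qquad\Phi_1=\varphi-\Lambda-\omega,\qquad\Phi_{i+1}=2\Phi_i-\Phi_{i-1}-F(\Phi_i).\tag{16}$$

The recursion continues until the first $m\ge1$ with $\Phi_m\notin\mathcal W$. We call $\varphi$ *regular* if such an $m$ exists for almost every $\Lambda$.

**Lemma 6.** *Almost every $\varphi$ is regular. For fixed $\varphi$ and $m\geq1$, the function $\Lambda\mapsto\Phi_m$ is analytic and nonconstant on each component of its domain.*

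*Proof.* Write the points of $W$ as $\ell/2+\xi$ with $|\xi|<w:=\ell/2-a$. From $\sinh w=1/(M^2+\sqrt{M^4-1})$ and $0.245\kappa\le M^2\le0.25\kappa$ we get $1.9/\kappa\le w\le2.1/\kappa$. On $W$ we have $0.95\le\tau\le1$ and $0.9\le|d\tau/d\varphi|\le1$. Hence

$$0.9(w+\xi)\le1-\tau\le w+\xi,\qquad0.29\le e^{-\Psi_2}\le0.32.$$

The two main terms of $F$ are $\Psi(\ell/2\pm\xi)$. The others come in pairs with $\tau\le2\kappa^{-j}$, $j\ge1$, and for them $\Psi$ and $|\Psi'|$ are at most $3\tau$. They contribute at most $0.13$ to $F$ and to $|F'|$. Consequently

$$\frac{w^2-\xi^2}{20}\le e^{-F}\le\frac{w^2-\xi^2}{9}<\frac1{2\kappa^2},\qquad|F'|\ge\frac{0.9}{w-|\xi|}-\frac1{0.9w}-8.\tag{17}$$

Suppose that $\Phi_i\in\mathcal W$ for all $i\ge1$, and let $\xi_i$ be the coordinate of $\Phi_i$ modulo $\ell$. For $i\ge2$ there are integers $j_i$ with

$$\xi_{i+1}-2\xi_i+\xi_{i-1}=j_i\ell-F(\Phi_i).$$

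So $|F(\Phi_i)-j_i\ell|<4w\le0.084$. By (17), $j_i\ge3$ and $w-|\xi_i|\le12\kappa^{1-j_i}$. This inequality defines two intervals, one for each sign of $\xi_i$. On both, (17) gives

$$|F'|-3\ge0.075\kappa^{j_i-1}-0.6\kappa-11\ge\kappa^{j_i-1}/20.$$

Take two such sequences with the same $\Phi_1$ and the same symbols $(j_i,\operatorname{sign}\xi_i)$ for $2\le i\le m$. Let $\Delta_i$ be the difference of their $\xi_i$. Since $\Delta_1=0$, the mean value theorem and induction give $|\Delta_{i+1}|\ge\kappa^{j_i-1}|\Delta_i|/20$ for $2\le i\le m$. Hence $|\Delta_2|\le2w\prod_{i=2}^m20\kappa^{1-j_i}$. Summing over the symbols, the possible values of $\xi_2$ for fixed $\Phi_1$ have measure at most

$$2w\Big(40\sum_{j\ge3}\kappa^{1-j}\Big)^{m-1}\longrightarrow0.$$

For fixed $\Phi_1$, the map $\Phi_0\mapsto\Phi_2$ is an isometry. Fubini's theorem gives the first assertion.

Analyticity is clear, as is nonconstancy for $m=1$. For $m\ge2$, a component of the domain is a bounded interval on which $\Phi_1,\dots,\Phi_{m-1}$ are bounded. At an endpoint, let $i\le m-1$ be the first index with $\Phi_i\notin\mathcal W$. Near that endpoint $F(\Phi_i)\to\infty$, so $\Phi_{i+1}\to-\infty$. Thus $i+1=m$, and $\Phi_m$ is nonconstant. □

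### 2.4 Repeated trapping

Consider a sequence of families of runs, indexed by $\nu$, whose starting points depend continuously on $s\in[0,2\ell]$. We call it *admissible* if each run reaches a state $(\varphi_\nu(s),\varsigma_\nu,\rho_\nu(s),\Lambda_\nu(s))$, with $N=\Lambda_\nu(0)\to\infty$, where these functions are $C^1$ and:

- $\varphi_\nu$ converges in $C^1$ to a regular constant $\varphi^*>-a$;
- $d\Lambda_\nu/ds\to1$ uniformly and $d\rho_\nu/ds=O(1)$;
- $N-O(1)\le\rho_\nu=O(N)$.

**Lemma 7.** *In an admissible sequence, the proportion of parameters $s$ with untrapped runs tends to zero.*

*Proof.* Let $p^*$ be the supremum, over all admissible sequences, of the upper limit of this proportion. It suffices to prove $p^*\le(1-a/\ell)p^*$.

Take an admissible sequence. After passing to a subsequence, the proportion tends to its upper limit, $\varsigma_\nu=\varsigma$ is constant, and $N\to\Lambda^*$ modulo $2\ell$. Adding a multiple of $2\ell$ to $\Lambda$ changes neither the phases nor the signs in (11). Their limits are therefore described by the solution $\Phi_i(s)$ of (16) with data $(\varphi^*,\Lambda^*+s)$.

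By Lemma 6, almost every $s$ has a first $m$ with $\Phi_m(s)\notin\mathcal W$, and $d\Phi_m/ds\ne0$ there. Let $\bar\varphi(s)\in[-a,\ell-a)$ be congruent to $\Phi_m(s)$ modulo $\ell$. A nonconstant analytic function pulls null sets back to null sets. So for almost every $s$ we also have $|\bar\varphi|<a$, $P(\bar\varphi)\ne0$, and $\bar\varphi$ is regular. Divide these parameters into sets $Z_-$ and $Z_+$ according to the sign of

$$\varsigma\,(-1)^{(\bar\varphi-\Phi_m)/\ell}P(\bar\varphi).$$

The function $\Phi_1(s)$ covers an interval of length $2\ell$ at unit speed. Among parameters with $m=1$, a shift of $\Phi_1$ by $\ell$ reverses this sign. Hence $|Z_-|\ge2a$ and $|Z_+|\le2\ell-2a$. By Lemma 5, for each $s\in Z_-$ the run is trapped for all large $\nu$.

In a neighborhood of a point of $Z_+$, apply Lemma 5(a) $m-1$ times and Lemma 5(b) once. For large $\nu$ the runs reach a state $(\tilde\varphi,\tilde\varsigma,\tilde\rho,\tilde\Lambda)$ with $\tilde\varphi\to\bar\varphi$ in $C^1$, $\tilde\rho=\tilde\Lambda-G(\tilde\varphi)$, and

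$$\tilde\Lambda=\rho_\nu+\sum_{i=0}^{m-1}J_i(\Lambda^{(i)}+\ell)+(\text{terms bounded in }C^1).$$

Here $\Lambda^{(i)}=N+O(1)$ are the intermediate values of $\Lambda$, and they have bounded derivatives. The integers $J_i=N/\ell+O(1)$ are constant on the neighborhood. By (11), $\sum_id\Lambda^{(i)}/ds=d(\varphi_\nu-\tilde\varphi)/ds$. Hence, uniformly on the neighborhood,

$$\tilde\Lambda\asymp N^2,\qquad\frac{d\tilde\Lambda}{ds}=\frac N\ell\Big(-\frac{d\Phi_m}{ds}+o(1)\Big).\tag{18}$$

Fix $\eta>0$ and a compact set $K\subset Z_+$ with $|Z_+\setminus K|<\eta$. Cover $K$ by finitely many nonoverlapping closed intervals, of total length at most $|K|+\eta$, on which (18) holds and $d\Phi_m/ds\ne0$. Cut each interval into cells on which $\tilde\Lambda$ changes by exactly $2\ell$, leaving one remainder. The cells and the remainders have length $O(1/N)$.

For each $\nu$, choose among the cells meeting $K$ one with the largest untrapped proportion. Parametrize it affinely by $[0,2\ell]$ so that $\tilde\Lambda$ increases. Along any subsequence on which these cells converge, they form an admissible sequence. Indeed, their limit $s_0$ lies in $K$, and $\tilde\varphi$ tends in $C^1$ to the regular constant $\bar\varphi(s_0)$. The derivative of $\tilde\Lambda$ tends to $1$ by (18). Negligible errors remain negligible because $\tilde\Lambda\asymp N^2$.

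The largest untrapped proportion therefore has upper limit at most $p^*$. So the measure of the untrapped parameters in the original sequence has upper limit at most $\eta+p^*(2\ell-2a+\eta)$. Letting $\eta\to0$ proves the claim. □

*Proof of Theorem 2.* Fix a unit vector $u$ and let $x_0=ru$. After reflecting a coordinate if necessary, assume $u_1u_2<0$. Let $j\ge0$ be the least integer with $\varphi^*:=\varphi(Au)+j\ell>-a$. For almost every $u$, $\varphi^*$ is regular and not congruent to $\pm a$ modulo $\ell$, and $P$ is nonzero at $\varphi(Au)$ and at $\varphi^*$.

Apply Lemma 4 at the indices $0,2,\dots,2j$, with $\varepsilon=O(r)$. Part (ii) applies at $0$, and again at $2j$ if $|\varphi^*|<a$. Part (i) applies otherwise. Either the run is trapped for all small $r$, or it reaches a state $(\varphi^*,\varsigma,\rho,\Lambda)$ with

$$\rho=(j+1)\log(1/r)+C_1,\qquad\Lambda=i\log(1/r)+C_2,$$

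where $i\in\{1,j+1\}$, $\varsigma$, $C_1$ and $C_2$ do not depend on $r$.

In the second case, the families defined by $\Lambda=2\ell\nu+s$ form an admissible sequence. They divide the ray near $0$ into intervals whose endpoints have a fixed ratio. By Lemma 7, the untrapped radii have density zero at $0$ for the measure $r\,dr$. Dominated convergence in $u$ gives density one. The remaining assertions follow from Theorem 1(a) and Lemma 1. □

## 3 Comparison with other methods

Part (a) below is an estimate of classical type (compare Cohen [3]), included as the benchmark. Part (c) shows that the constant $1/2$ in Theorem 1 is optimal and that Theorem 2 needs a hypothesis on $\kappa$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) The HS method satisfies $\|g_{k+2}\|=O(\|g_{k+1}\|\|g_k\|)$. Hence it terminates or has R-order at least $(1+\sqrt5)/2$.*

*(b) For HuS and hDYz, the trapped starting points have density one at $0$.*

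*(c) For hNPRPDY with $\kappa<3+2\sqrt2$, they have density exactly $1/2$.*

*Proof.* (a) Since $d_{k+1}^TH_kd_k=0$, the lines spanned by $d_k$ and $d_{k+1}$ make an angle bounded away from zero. The estimate follows from $g_{k+2}^Td_{k+1}=0$ and

$$g_{k+2}^Td_k=\alpha_{k+1}d_{k+1}^T(H_{k+1}-H_k)d_k=O(\|g_{k+1}\|\|g_k\|\|d_k\|).$$

(b) Let $x_0=ru$, with $u_1u_2<0$ as before. For almost every $u$, all the numbers

$$\pi_j=(-1)^ju_1P(\varphi(Au)+j\ell),\qquad j\ge0,$$

are nonzero. One of them is negative, because $P$ has constant sign near $+\infty$.

The iterates $x_1,x_2$ are those of hNPRPDY. Hence $h_1=r\pi_0+O(r^2)$ and $\|g_2\|=O(r^2)$. If $\pi_0<0$, the run is trapped by Lemma 2. If $\pi_0>0$, then $c_1$ is positive and bounded away from zero, while $q_1=O(r)$. So $\beta_1^{HS}<0$ and $d_2=-g_2$. By Lemma 4(iii), the direction of $g_2$ is within $O(r)$ of that of $-Ag_0$. The argument now repeats from $x_2$ with $\pi_1$ in place of $\pi_0$. For small $r$, the run is trapped at the first negative $\pi_j$.

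(c) Here $M<1$. Let $x_0=ru$ with $E_0(u)>0$, so that $h_1>0$ for small $r$. Suppose that $h_1,\dots,h_k>0$. By (9) and Lemma 1, $h_k\le h_1+\sum_j|e_j|=O(r)$, and so $c_kq_k=O(r)$. By (7),

$$q_k\le c_k+|\mu_k|\le c_k+M+O(r).$$

Thus $q_k\le M+O(\sqrt r)$, uniformly in $k$. Now (8) and (9) give $h_{k+1}=b_k(1-q_k+O(r))h_k>0$. So for half of the directions, runs with small $r$ are never trapped. Theorem 1(b) supplies the matching lower bound. □

## Conclusion

With exact line search and no restarts, truncating $\theta_k$ changes the order of convergence. For strongly convex $C^4$ functions of two variables with $T\ne0$ and $\kappa\ge100$, hNPRPDY eventually abandons the conjugacy condition and converges only linearly from a set of density one at the minimizer. The untruncated method is superlinear on the same problems. These results are asymptotic: the lower bound $\gamma$ on the linear factor depends on the starting point and can be very small. We have not determined the density for $3+2\sqrt2\le\kappa<100$ or for $n\ge3$, where we have only the lower bound $1/2$ of Theorem 1.

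## References

[1] Chirikov, B. V., A universal instability of many-dimensional oscillator systems, *Phys. Rep.* 52 (1979), 263–379.

[2] Choufa, A. and Ziadi, R., A novel hybrid conjugate gradient method based on a convex combination approach, preprint.

[3] Cohen, A. I., Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.* 9 (1972), 248–259.

[4] Crowder, H. P. and Wolfe, P., Linear convergence of the conjugate gradient method, *IBM J. Res. Develop.* 16 (1972), 431–433.

[5] Dai, Y. H. and Yuan, Y., A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.* 10 (1999), 177–182.

[6] Dai, Y. H. and Yuan, Y., An efficient hybrid conjugate gradient method for unconstrained optimization, *Ann. Oper. Res.* 103 (2001), 33–47.

[7] Das Gupta, S., Freund, R. M., Sun, X. A. and Taylor, A., Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

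[8] Gilbert, J. C. and Nocedal, J., Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992), 21–42.

[9] Hestenes, M. R. and Stiefel, E. L., Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Stand.* 49 (1952), 409–436.

[10] Hu, Y. F. and Storey, C., Global convergence result for conjugate gradient methods, *J. Optim. Theory Appl.* 71 (1991), 399–405.

[11] Powell, M. J. D., Some convergence properties of the conjugate gradient method, *Math. Prog.* 11 (1976), 42–49.

[12] Powell, M. J. D., Restart procedures for the conjugate gradient method, *Math. Prog.* 12 (1977), 241–254.

[13] Touati-Ahmed, D. and Storey, C., Efficient hybrid conjugate gradient techniques, *J. Optim. Theory Appl.* 64 (1990), 379–397.

[14] Zhang, L., An improved Wei-Yao-Liu nonlinear conjugate gradient method for optimization computation, *Appl. Math. Comput.* 215 (2009), 2269–2274.
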